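\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bD{{\mathbf D}}
\def\bH{{\mathbf H}}
\def\bI{{\mathbf I}}
\def\bL{{\mathbf L}}
\def\bM{{\mathbf M}}
\def\bP{{\mathbf P}}
\def\bW{{\mathbf W}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bw{{\mathbf w}}
\def\bx{{\mathbf x}}
\def\sR{{\mathbb R}}
\def\gW{{\mathcal W}}
\def\gI{{\mathcal I}}
\def\gN{{\mathcal N}}
\def\gT{{\mathcal T}}
\def\gP{{\mathcal P}}
\def\gR{{\mathcal R}}
\def\rsym{\rho_{\rm sym}}
\def\rgen{\rho_{\rm gen}}
\newcommand{\trace}{\mathrm{tr}}

\title{\textbf{Sharp thresholds for high-frequency dominance\\ via graph framelets}}
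\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Shi, Shao and Gao showed that the linearized Haar framelet convolution, with one or two scales and scalar weights, can be low-frequency-dominant (LFD) or high-frequency-dominant (HFD), and asked for necessary conditions. We give necessary and sufficient conditions for arbitrary weights. For all B-spline framelets, with $L$ high-pass filters and $J$ scales, we then determine how large the highest graph frequency must be to guarantee HFD dynamics. For symmetric weights, which make the model a gradient flow, the sharp threshold is $1+(\pi^2/32+o(1))(LJ)^{-2}$ as $J\to\infty$, and extra channels never help. For unrestricted weights chosen independently of the graph, it is $1+(\kappa^2/2+o(1))L^{-2}4^{-J}$, where $\kappa=0.6627\ldots$ is the Laplace limit. Thus the gradient flow structure has an exponential cost in frequency resolution. For weights of norm less than one, the results extend to activations such as tanh and GELU. With ReLU, an invertible low-pass weight rules out HFD dynamics.
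\end{abstract}

\section{Introduction}

Deep graph neural networks (GNNs) tend to concentrate their features on a few eigenvectors of the graph Laplacian. For the graph convolutional network \cite{kipf}, the surviving frequency is the lowest one, which is the phenomenon of over-smoothing \cite{oono}. Di Giovanni et al.\ \cite{digiovanni} call such a model low-frequency-dominant (LFD), and call a model high-frequency-dominant (HFD) when the largest Laplacian eigenvalue $\rho_L$ survives. The ability to produce both behaviors is commonly used to explain why a model adapts to homophilic as well as heterophilic graphs. Framelet convolutions \cite{chen,zheng} are natural candidates, since they treat each frequency band separately.

The main theorem of Han, Shi, Shao and Gao \cite[Theorem 1]{han} confirms this for the linearized spatial framelet convolution. It concerns the Haar filter with one or two scales, the low-pass weight $\bI$, and a common high-pass weight $w\bI$. The model is LFD when $|w|\le1$, and can be HFD when $|w|$ is large. A footnote there observes that the second conclusion may fail when $\rho_L$ is close to $1$, and the paper ends by asking for necessary conditions. The difficulty is that every layer multiplies frequency $\lambda$ by $1-\lambda$, so the framelet weights have to overcome a zero lying next to $\rho_L$.

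In this paper we determine exactly when they can. We treat the B-spline framelets with any number $L$ of high-pass filters and any number $J$ of scales; the Haar filter is the case $L=1$. Our contributions are the following.
\begin{itemize}
\item We characterize the dominant frequency for every tight framelet and arbitrary, possibly non-commuting, weights (Theorem \ref{thm:criterion}). For the weights of \cite{han}, we find the exact range of $w$ that is LFD on all graphs. We also show that these weights can fail to be HFD at $\rho_L=1.1$, whatever $w$, $L$ and $J$ are (Proposition \ref{prop:common}).

\item Our main result identifies two sharp thresholds (Theorems \ref{thm:threshold} and \ref{thm:asymptotic}). One choice of scalar weights is HFD on all graphs with $\rho_L>\rsym$, while below $\rsym$ there are graphs on which no symmetric weights are HFD. For unrestricted weights chosen independently of the graph, the threshold is a smaller number $\rgen$. For fixed $L$ and $J\to\infty$,
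\[
\rsym-1\sim\frac{\pi^2}{32\,L^2J^2},\qquad \rgen-1\sim\frac{\kappa^2}{2\,L^2\,4^{J}},\qquad \kappa=0.6627\ldots
\]
If unrestricted weights may depend on the graph, HFD dynamics is possible exactly when $\rho_L>1$.

\item We go beyond the linearized model. With an analytic activation and weights of norm less than one, the dominant frequency is that of the linearization (Theorem \ref{thm:activation}). This is false for ReLU (Proposition \ref{prop:relu}).
\end{itemize}

\paragraph{Organization.}
Section \ref{sec:related} discusses earlier work and Section \ref{sec:prelim} fixes notation. Section \ref{sec:dominant} finds the dominant frequency on a given graph. Section \ref{sec:threshold} establishes the two thresholds and their asymptotics. Section \ref{sec:activation} treats activation functions.

\section{Related works}\label{sec:related}

\paragraph{Frequency dominance in GNNs.}
The notions of LFD and HFD come from \cite{digiovanni}, where HFD dynamics is obtained from a residual connection and a weight matrix with a large negative eigenvalue. Maskey et al.\ \cite{maskey} introduced dominance of an intermediate frequency and realized it with fractional Laplacians. Liao et al.\ \cite{liao} recently carried the framework over to simplicial complexes. Such analyses rest on power iteration, a viewpoint made explicit in \cite{roth}, and part (i) of our Theorem \ref{thm:criterion} is the same standard argument. Roth and Liebig \cite{rank,mimo} showed that sums of Kronecker products and matrix-valued filters can amplify different signals in different channels. We ask what one fixed filter bank can do, uniformly over graphs.

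\paragraph{Framelet-based models.}
The B-spline tight framelets are due to Ron and Shen \cite{ron} and were transferred to graphs by Dong \cite{dong}. The spectral and spatial framelet convolutions were proposed in \cite{zheng} and \cite{chen}. The work closest to ours is \cite{han}. Its analysis was extended to $p$-Laplacian regularized framelets in \cite{shi}, and to pairs of monotone spectral filters in \cite{shao}, again through sufficient conditions. We know of no earlier threshold for the spatial model, and of no earlier separation between symmetric and unrestricted weights for it.

\paragraph{Classical tools.}
Our thresholds are values of weighted Chebyshev problems, for which we use standard duality and interpolation arguments \cite{borwein}. The problem for $\rgen$ leads to the incomplete polynomials of Lorentz. The growth bound \eqref{eq:incomplete} and the use of Jacobi polynomials to attain it belong to that theory \cite{kemperman,suv,saff}. We also borrow the encoding of polynomials by weighted paths from Valiant \cite{valiant}, the Wronskian argument of Sturm--Liouville theory, and Koenigs' linearization at an attracting fixed point.

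\section{Preliminaries}\label{sec:prelim}

\paragraph{Graphs.}
As in \cite{han}, a graph is undirected and unweighted, and each of its $n$ nodes has a self-loop. We assume that some edge joins two distinct nodes. With adjacency matrix $\bA$ and degree matrix $\bD$, put $\widehat\bA=\bD^{-1/2}\bA\bD^{-1/2}$ and $\widehat\bL=\bI_n-\widehat\bA$. The eigenvalues of $\widehat\bL$, called frequencies, form a set $\Sigma\subset[0,2)$ with smallest element $0$ and largest element $\rho_L$. Let $\bP_\lambda$ be the orthogonal projection onto the eigenspace of $\lambda\in\Sigma$. An edge gives a singular principal submatrix of $\bA$, and an induced path on three nodes gives an indefinite one. Hence $\rho_L\ge1$, with equality exactly for disjoint unions of cliques. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

\paragraph{Framelets and framelet convolution.}
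Let $\gI=\{(0,J)\}\cup\{(r,j):1\le r\le L,\ 1\le j\le J\}$. A tight framelet is given by real functions $g_{r,j}$ on $[0,2]$ with $\sum_{\gI}g_{r,j}^2=1$. Its transform matrices are $\gW_{r,j}=g_{r,j}(\widehat\bL)$. With $\theta_j=\lambda/2^{j+2}$, the B-spline framelet of order $L$ is
\begin{equation}\label{eq:spline}
g_{0,J}(\lambda)=\prod_{i=1}^J\cos^L\theta_i,\qquad
g_{r,j}(\lambda)=\binom Lr^{1/2}\sin^r\theta_j\,\cos^{L-r}\theta_j\prod_{i=j+1}^J\cos^L\theta_i .
\end{equation}
Tightness follows from the binomial theorem by telescoping. The orders $L=1,2,3$ give the Haar, linear and quadratic filters of \cite{dong}. For $L=1$ and $J=1,2$, these are the transforms in the proof of \cite[Theorem 1]{han}. Except in Theorem \ref{thm:criterion}, the framelet is always \eqref{eq:spline}.

The linearized spatial framelet convolution acts on features $\bH(\ell)\in\sR^{n\times c}$ by
\begin{equation}\label{eq:model}
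\bH(\ell+1)=\sum_{(r,j)\in\gI}\gW_{r,j}^\top\widehat\bA\,\gW_{r,j}\bH(\ell)\bW_{r,j},\qquad \bW_{r,j}\in\sR^{c\times c}.
\end{equation}
If the weights $\bW_{r,j}$ are symmetric, this is a discretized gradient flow \cite[Proposition 3]{han}. We call the weights \emph{scalar} if they are multiples of $\bI_c$.

\paragraph{Dirichlet energy and dominant frequencies.}
The Dirichlet energy is $E(\bH)=\frac12\trace(\bH^\top\widehat\bL\bH)=\frac12\sum_{\lambda\in\Sigma}\lambda\|\bP_\lambda\bH\|^2$.

\begin{definition}[cf.\ \cite{digiovanni,maskey}]
For $\mu\in\Sigma$, a model is \emph{$\mu$-dominant} if, for almost every $\bH(0)$, the features never vanish and $\|\bP_\mu\bH(\ell)\|/\|\bH(\ell)\|\to1$. It is \emph{LFD} if it is $0$-dominant, and \emph{HFD} if it is $\rho_L$-dominant.
\end{definition}

The last two conditions say that $E(\bH(\ell)/\|\bH(\ell)\|)$ tends to $0$ and to $\rho_L/2$ respectively, as in \cite{han}.

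\section{Dominant frequencies of the framelet convolution}\label{sec:dominant}

Projecting \eqref{eq:model} onto an eigenspace gives
\[
\bP_\lambda\bH(\ell)=\bP_\lambda\bH(0)\,\bM(\lambda)^\ell,\qquad
\bM(\lambda)=(1-\lambda)\sum_{(r,j)\in\gI}g_{r,j}(\lambda)^2\,\bW_{r,j}.
\]
Let $\gamma(\lambda)$, the \emph{gain}, be the spectral radius of $\bM(\lambda)$. Let $\chi(\lambda)$ be the largest size of a Jordan block of $\bM(\lambda)$ whose eigenvalue has modulus $\gamma(\lambda)$. Finally put $\bv(\lambda)=\big((1-\lambda)g_{r,j}(\lambda)^2\big)_{(r,j)\in\gI}$.

\begin{theorem}\label{thm:criterion}
Fix a tight framelet, a graph and a frequency $\mu\in\Sigma$.
\begin{enumerate}[(i)]
\item The model \eqref{eq:model} is $\mu$-dominant if and only if $\gamma(\mu)>0$ and $(\gamma(\mu),\chi(\mu))$ is lexicographically larger than $(\gamma(\lambda),\chi(\lambda))$ for all $\lambda\in\Sigma\setminus\{\mu\}$. For symmetric weights, the condition is that $\|\bM(\mu)\|_2>\|\bM(\lambda)\|_2$ for all these $\lambda$.
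\item Symmetric weights that make the model $\mu$-dominant exist if and only if
\[
\bv(\mu)\notin\mathrm{conv}\{\pm\bv(\lambda):\lambda\in\Sigma\setminus\{\mu\}\}.
\]
In that case scalar weights suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\gamma(\lambda)=0$, then $\bP_\lambda\bH(\ell)$ eventually vanishes. Otherwise let $\bx$ be the eigenvector of $\bM(\lambda)$ at the head of a Jordan block that defines $\chi(\lambda)$. Take $\bu\ne0$ with $\widehat\bL\bu=\lambda\bu$, and set $\psi_\lambda(\bH)=\bu^\top\bH\bx$. The Jordan form shows that
\begin{equation}\label{eq:growth}
\|\bP_\lambda\bH\,\bM(\lambda)^\ell\|\asymp\ell^{\chi(\lambda)-1}\gamma(\lambda)^\ell\qquad\text{whenever }\psi_\lambda(\bH)\ne0 .
\end{equation}
Almost every $\bH$ avoids the kernels of these finitely many nonzero functionals, so comparing the rates proves the criterion. For symmetric weights, $\gamma=\|\bM\|_2$ and $\chi=1$.

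(ii) The matrix $\bM(\lambda)$ is a linear function of $\bv(\lambda)$. If $\bv(\mu)$ lies in the convex hull, the triangle inequality gives $\|\bM(\mu)\|_2\le\max_{\lambda\ne\mu}\|\bM(\lambda)\|_2$. If it does not, separation gives a vector $\bw$ with $\langle\bw,\bv(\mu)\rangle>|\langle\bw,\bv(\lambda)\rangle|$ for all $\lambda\in\Sigma\setminus\{\mu\}$, and we take $\bW_{r,j}=w_{r,j}\bI_c$.
\end{proof}

Our negative results need unweighted graphs with a prescribed highest frequency and many low frequencies.

\begin{lemma}\label{lem:graphs}
For every rational $\rho\in(1,2)$ and every $\delta>0$, there is a connected regular graph with $\rho_L=\rho$ such that every point of $[0,1]$ is within $\delta$ of $\Sigma\cap[0,1]$.
\end{lemma}

\begin{proof}
Write $\rho-1=a/(a+b)$ with integers $a,b\ge2$. Let $\bA_1$ be the adjacency matrix of the Cartesian product $K_{a,a}\,\square\,K_b$ with self-loops added. This graph has degree $a+b$, and its eigenvalues are the sums of an element of $\{a,0,-a\}$ and an element of $\{b,0\}$. So the least eigenvalue of $\widehat\bA_1$ is $1-\rho$.

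Let $\bA_2$ be the adjacency matrix of the Hamming graph $K_h^{\square h}$ with self-loops added. Its frequencies are $ih/(h^2-h+1)$ for $0\le i\le h$, so the eigenvalues of $\widehat\bA_2$ are at least $-1/h$.

The matrix $\bA_1\otimes\bA_2$ is the adjacency matrix of a connected regular graph with all self-loops, and its normalization is $\widehat\bA_1\otimes\widehat\bA_2$. If $1/h\le\rho-1$, the least eigenvalue of the normalization is $1-\rho$. The frequencies include those of $\bA_2$, so any large $h$ works.
\end{proof}

We can now make both halves of \cite[Theorem 1]{han} exact. Put $s=1-g_{0,J}^2$. This function is strictly increasing on $[0,2]$, and $s(0)=0$.

\begin{proposition}\label{prop:common}
Let the weights be symmetric, with $\bW_{0,J}\ne0$. If $\|\bW_{r,j}\|_2\le\|\bW_{0,J}\|_2$ for all $(r,j)$, then the model is LFD on every graph. If all high-pass weights equal one matrix $\bW$, of any norm, the following hold.
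\begin{enumerate}[(i)]
\item The model is LFD on every graph if and only if $\|(1-s(2))\bW_{0,J}+s(2)\bW\|_2\le\|\bW_{0,J}\|_2$. For $\bW_{0,J}=\bI_c$ and $\bW=w\bI_c$, this means $1-2/s(2)\le w\le1$.
\item For $\bW_{0,J}=\bI_c$ and $\bW=w\bI_c$, the model is HFD for all large $|w|$ if and only if $(\rho_L-1)s(\rho_L)>|1-\lambda|s(\lambda)$ for all $\lambda\in\Sigma\setminus\{\rho_L\}$.
\item For every rational $\rho\in(1,1.1]$, there is a graph with $\rho_L=\rho$ on which the model is not HFD for any $L$, $J$, $\bW_{0,J}$ and $\bW$. The graph $K_7\,\square\,K_7$ with self-loops is an example for $\rho=14/13$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\bM(0)=\bW_{0,J}$, and $|1-\lambda|<1$ at every nonzero frequency. The first claim therefore follows from tightness and Theorem \ref{thm:criterion}. For the others, write $\bM=(1-\lambda)\bB$ with $\bB=(1-s)\bW_{0,J}+s\bW$.

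(i) The norm $\|\bB\|_2$ is a convex function of $s$, which gives sufficiency. Necessity follows by letting $\rho_L\to2$ in Lemma \ref{lem:graphs}.

(ii) Here $\gamma(\lambda)=|1-\lambda|\,|1+(w-1)s(\lambda)|$. Letting $|w|\to\infty$ shows that the strict inequalities are sufficient and the weak ones necessary. An HFD model has $\rho_L>1$. Equality at some $\lambda$ then forces $|1-\lambda|>\rho_L-1$, and hence $\gamma(\lambda)>\gamma(\rho_L)$ for all $w>1$.

(iii) List the numbers $\sin^2\theta_j$, each $L$ times, as $x_1,\dots,x_{LJ}$. Then $s=\sum_ix_i\prod_{l<i}(1-x_l)$, so $s(\lambda)/\lambda^2$ is decreasing. For $0<\lambda<1<\rho$, the ratio $\tau=s(\rho)/s(\lambda)$ thus lies in $(1,\rho^2/\lambda^2]$. From $\bB(\rho)=\tau\bB(\lambda)-(\tau-1)\bB(0)$ we get
\[
\gamma(\rho)\le(\rho-1)\Big(\frac{\rho^2(2-\lambda)}{\lambda^2(1-\lambda)}-1\Big)\max\{\gamma(0),\gamma(\lambda)\}.
\]
For $\rho\le1.1$ and $\lambda$ close to $0.7$, the factor in front of the maximum is below $0.98$, and Lemma \ref{lem:graphs} supplies the graph. The frequencies of $K_7\,\square\,K_7$ are $0$, $7/13$ and $14/13$, and there the factor is $35/39$.
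\end{proof}

\begin{remark}
For the one-scale Haar filter, part (i) enlarges the range $[-1,1]$ of \cite{han} to the exact range $[-31.67\ldots,1]$. Part (iii) shows that, with a common high-pass weight, no number of scales removes the obstruction near $\rho_L=1$.
\end{remark}

\section{Sharp thresholds for high-frequency dominance}\label{sec:threshold}

Throughout this section we put
\[
N=LJ,\qquad D=L(2^J-1),\qquad y(\lambda)=\sin^2\theta_J,\qquad V=\mathrm{span}\{g_{r,j}^2:(r,j)\in\gI\}.
\]
The function $y$ is strictly increasing on $[0,2]$. Let $\Pi_d$ be the space of real polynomials in $y$ of degree at most $d$. For such a polynomial, $p(\lambda)$ denotes its value at $y(\lambda)$. As the weights vary, $\bM$ ranges over all matrices $(1-\lambda)\bB$ where $\bB$ has entries in $V$.

\subsection{The space of framelet responses}

Call a space of polynomials in $y$, of dimension $d+1\ge2$, \emph{admissible} if it contains the constants and the $y$-derivative of each nonconstant member has at most $d-1$ distinct zeros in $(0,y(2))$. For example, $\Pi_d$ is admissible. We write $T_\nu$ for the Chebyshev polynomial of degree $\nu$, and set
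\[
\gN=\{L\}\cup\{k2^i:L<k\le2L,\ 0\le i<J\}.
\]
This set has $N+1$ elements, and the largest is $L+D$.

\begin{lemma}\label{lem:space}
The space $V$ is an admissible subspace of $\Pi_D$ of dimension $N+1$. It contains $1$, $y$ and a polynomial of degree $D$. For each $p\in V$ there are real numbers $a_\nu$ with
\begin{equation}\label{eq:cheb}
y^Lp-\sum_{\nu\in\gN}a_\nu T_\nu(1-2y)\in\Pi_{L-1}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\sin^2\theta_j$ is a polynomial in $y$ of degree $2^{J-j}$. For fixed $j$, the functions $g_{r,j}^2$ with $1\le r\le L$ have the same span as the functions $\sin^{2r}\theta_j\prod_{i>j}\cos^{2L}\theta_i$. The degrees $(L+r)2^{J-j}-L$ of the latter are distinct over all $(r,j)$. The largest is $D$, and $(r,j)=(1,J)$ gives $y$. By tightness, these $N$ functions together with $1$ form a basis of $V$.

Since $\prod_{i>j}\cos\theta_i=\sin\theta_j/(2^{J-j}\sin\theta_J)$, the product of $y^L$ with a basis element is a multiple of $\sin^{2L+2r}\theta_j$ for some $j$ and some $0\le r\le L$. It is therefore a combination of the functions $\cos(2\nu\theta_J)=T_\nu(1-2y)$ with $\nu=k2^i$, $0\le k\le2L$ and $0\le i<J$. Replacing $(k,i)$ by $(2k,i-1)$ as long as $k\le L$ and $i\ge1$ shows that $\nu<L$ or $\nu\in\gN$. This proves \eqref{eq:cheb}.

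It remains to count zeros. Let $p\in V$ be nonconstant, and suppose that $p'$ has $Z$ distinct zeros in $(0,y(2))$. Put $f=y^Lp$. The polynomial $y^{L+1}p'=yf'-Lf$ vanishes to order at least $L+1$ at $0$, and its $L$-th derivative is $yf^{(L+1)}$. By Rolle's theorem, $f^{(L+1)}$ has at least $Z$ distinct zeros in $(0,y(2))$. Substitute $1-2y=\cos\phi$, so that $0<\phi<2^{-J}$, and put $\alpha=L+1$. By \eqref{eq:cheb}, $f^{(L+1)}$ is a nontrivial combination of the $N$ functions
\[
G_\nu(\phi)=T_\nu^{(\alpha)}(\cos\phi),\qquad \nu\in\gN\setminus\{L\}.
\]
These are multiples of Gegenbauer polynomials in $\cos\phi$, and $G_\nu(0)>0$. With $U_\nu=G_\nu\sin^\alpha\phi$, the Gegenbauer equation \cite[\S4.7]{szego} takes the two forms
\[
(G_\nu'\sin^{2\alpha}\phi)'=(\alpha^2-\nu^2)\,G_\nu\sin^{2\alpha}\phi,\qquad
U_\nu''=\Big(\frac{L(L+1)}{\sin^2\phi}-\nu^2\Big)U_\nu .
\]
On our interval $\nu\sin\phi\le L$. So $U_\nu$, which starts from $0$ and is initially positive, is convex as long as it is positive. It cannot return to $0$, and hence $G_\nu>0$ on $(0,2^{-J})$.

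We show by induction that a combination $G=\sum c_\nu G_\nu$ of $k$ of these functions, with nonzero coefficients, has at most $k-1$ distinct zeros in $(0,2^{-J})$. The case $k=1$ has just been proved. Let $k\ge2$, let $G_\mu$ occur in $G$, and suppose that $G$ has $k$ zeros. The Wronskian
\[
(G'G_\mu-GG_\mu')\sin^{2\alpha}\phi=G_\mu^2\,(G/G_\mu)'\sin^{2\alpha}\phi
\]
then has $k-1$ zeros in the interval, and it also vanishes at $0$. Its derivative $G_\mu\sin^{2\alpha}\phi\,\sum c_\nu(\mu^2-\nu^2)G_\nu$ thus has $k-1$ zeros in the interval, against the induction hypothesis. We conclude that $Z\le N-1$.
\end{proof}

For an integer $m\ge1$, put $\|p\|_{(m)}=\max_{0\le\lambda\le1}(1-\lambda)^m|p(\lambda)|$. The next lemma shows that one function maximizes the response at all frequencies above $1$ simultaneously.

\begin{lemma}\label{lem:extremal}
Let $U$ be admissible and $m\ge1$. There is $q=q_{U,m}\in U$ with $\|q\|_{(m)}=1$ that is positive and strictly increasing on $[1,2]$ and satisfies
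\[
|p(\rho)|\le q(\rho)\,\|p\|_{(m)}\qquad\text{for all }p\in U,\ \rho\in[1,2].
\]
The equation $(\rho-1)^mq(\rho)=1$ has a unique solution $\rho(U,m)$ in $(1,2)$. For $1<\rho\le\rho'\le\rho(U,m)$ and $p\in U$,
\begin{equation}\label{eq:below}
(\rho-1)^m|p(\rho)|\le\Big(\frac{\rho-1}{\rho'-1}\Big)^m\|p\|_{(m)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\dim U=d+1$. By Rolle's theorem, a nonzero member of $U$ vanishes at no more than $d$ points $\lambda\in[0,2]$. So interpolation at any $d+1$ such points is uniquely solvable.

Let $q$ maximize $p(1)$ on the unit ball of $\|\cdot\|_{(m)}$. The functional $p\mapsto p(1)/q(1)$ lies in the dual unit ball. It is therefore a convex combination of functionals $p\mapsto\pm(1-\lambda)^mp(\lambda)$ with $\lambda\in[0,1]$. Those that occur must take the value $1$ at $q$, so they lie in an affine space of dimension $d$. Carath\'eodory's theorem gives at most $d+1$ distinct points $\lambda_i\in[0,1)$ and numbers $a_i\ne0$ such that
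\[
p(1)=\sum_ia_i\,p(\lambda_i)\quad(p\in U),\qquad (1-\lambda_i)^mq(\lambda_i)=\mathrm{sign}\,a_i .
\]
There are exactly $d+1$ points, since otherwise some $p$ would vanish at all of them but not at $1$.

Let $e_i\in U$ be the Lagrange basis for these points, so that $e_i(1)=a_i$. Each $e_i$ has $d$ zeros in $[0,1)$, and its derivative has $d-1$ zeros between them. By admissibility, $e_i$ is strictly monotone to the right of its last zero. Hence on $[1,2]$ it has the sign of $a_i$, and $|e_i|$ is strictly increasing. For $\rho\in[1,2]$ we obtain
\begin{equation}\label{eq:lagrange}
q(\rho)=\sum_i\frac{|e_i(\rho)|}{(1-\lambda_i)^m},\qquad
|p(\rho)|=\Big|\sum_ip(\lambda_i)e_i(\rho)\Big|\le q(\rho)\,\|p\|_{(m)}.
\end{equation}
Taking $p=1$ gives $q(2)>q(1)\ge1$. The remaining claims follow because $q$ is increasing.
\end{proof}

By Theorem \ref{thm:criterion}(ii), symmetric weights do no better than single elements of $V$. Unrestricted weights can imitate roots of arbitrary polynomials, and this is the source of the exponential gap.

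\begin{lemma}\label{lem:cycle}
Let $P$ be a sum of products of $K\ge1$ elements of $V$. Then some weights have gain $\gamma(\lambda)=|1-\lambda|\,|P(\lambda)|^{1/K}$ on $[0,2]$. If $P$ is a single product, $K$ channels suffice. For every integer $a\ge1$, each $P\in\Pi_{aD}$ is such a sum with $K=a+D$.
\end{lemma}

\begin{proof}
For $K=1$ take $\bB=P$. For $K\ge2$, form a directed graph with one cycle of length $K$ for each product. The cycles share one vertex and are otherwise disjoint. Label the edges of each cycle by the factors of its product, and let $\bB$ be the weighted adjacency matrix. Its entries lie in $V$.

Group the vertices by their directed distance from the shared vertex. Then $\bB$ is block cyclic, with blocks $\bB_1,\dots,\bB_K$ whose product is the $1\times1$ matrix $P$. The matrix $\bB^K$ is block diagonal, and its blocks are the cyclic rotations of this product. These all have the same nonzero eigenvalues. So $\bB$ has spectral radius $|P|^{1/K}$.

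For the last claim, let $Q\in V$ have degree $D$. The polynomials $Q^iy^l$ with $0\le i\le a$ and $0\le l<D$ have all degrees from $0$ to $aD+D-1$, so their span contains $\Pi_{aD}$. After padding with factors $1$, each is a product of $a+D$ elements of $V$.
\end{proof}

\subsection{Symmetric and unrestricted weights}

We define the two thresholds, which depend only on $L$ and $J$, by
\[
\rsym=\rho(V,1),\qquad \rgen=\inf_{m\ge1}\rho(\Pi_{mD},m).
\]

\begin{theorem}\label{thm:threshold}
For all $L,J\ge1$, the framelet convolution \eqref{eq:model} has the following properties.
\begin{enumerate}[(i)]
\item One choice of scalar weights is HFD on every graph with $\rho_L>\rsym$. Conversely, for every rational $\rho\in(1,\rsym)$, there is a connected regular graph with $\rho_L=\rho$ on which no symmetric weights, with any number of channels, are HFD.
\item For every $\rho\in(\rgen,2)$, one choice of weights is HFD on every graph with $\rho_L\ge\rho$. Conversely, for every rational $\rho\in(1,\rgen)$ and every choice of weights, with any number of channels, there is a connected regular graph with $\rho_L=\rho$ on which the model is not HFD.
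\item On any given graph, every frequency $\mu\ne1$ is dominant for some weights with $|\Sigma|-1$ channels. In particular, HFD weights exist if and only if the graph is not a disjoint union of cliques.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the criterion of Theorem \ref{thm:criterion}(i) throughout.

\paragraph{Symmetric weights.}
Choose scalar weights with $\bM=(1-\lambda)q_{V,1}\bI_c$. The gain is at most $1$ on $[0,1]$, is strictly increasing on $[1,2]$, and equals $1$ at $\rsym$. So the model is HFD whenever $\rho_L>\rsym$.

Now let $\rho\in(1,\rsym)$ be rational. The unit sphere of $(V,\|\cdot\|_{(1)})$ is compact, and hence equicontinuous. For small $\delta$, the graph of Lemma \ref{lem:graphs} therefore satisfies
\[
\max_{\lambda\in\Sigma\cap[0,1]}(1-\lambda)|p(\lambda)|\ \ge\ \frac{\rho-1}{\rsym-1}\,\|p\|_{(1)}\ \ge\ (\rho-1)|p(\rho)|\qquad\text{for all }p\in V,
\]
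where the second inequality is \eqref{eq:below}. No scalar weights are HFD on this graph. By Theorem \ref{thm:criterion}(ii), no symmetric weights are.

\paragraph{Unrestricted weights.}
Let $\rho\in(\rgen,2)$. Choose $m$ with $\rho(\Pi_{mD},m)<\rho$, and put $q=q_{\Pi_{mD},m}$. For each $k\ge1$, Lemma \ref{lem:cycle} applied to $q^k$ gives weights with gain
\[
\gamma_k(\lambda)=|1-\lambda|\,|q(\lambda)|^{k/(km+D)} .
\]
As $k\to\infty$, this converges uniformly on $[0,2]$ to $|1-\lambda|\,|q|^{1/m}$. The limit is at most $1$ on $[0,1]$ and exceeds $1$ at $\rho$. Thus $\gamma_k(\rho)>\max_{[0,1]}\gamma_k$ for large $k$. Since $\gamma_k$ is strictly increasing on $[1,2]$, these weights are HFD whenever $\rho_L\ge\rho$.

Now let $\rho\in(1,\rgen)$ be rational, take any weights, and put $\Gamma=\max_{[0,1]}\gamma$. For each $m$ we have $\trace\,\bM(\lambda)^m=(1-\lambda)^mP(\lambda)$, where $P\in\Pi_{mD}$ and $\|P\|_{(m)}\le c\,\Gamma^m$. The trace formula for the spectral radius and \eqref{eq:below} give
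\[
\gamma(\rho)=\limsup_{m\to\infty}|\trace\,\bM(\rho)^m|^{1/m}\le\frac{\rho-1}{\rgen-1}\,\Gamma .
\]
If $\Gamma=0$, then $\gamma(\rho)=0$. Otherwise, by continuity, $\gamma>\gamma(\rho)$ on an open subinterval of $[0,1]$. In both cases the model is not HFD on the graph of Lemma \ref{lem:graphs}, once $\delta$ is small.

\paragraph{Weights adapted to the graph.}
Apply Lemma \ref{lem:cycle} to $P=\prod_{\lambda\in\Sigma\setminus\{\mu\}}(y-y(\lambda))$. The gain is positive at $\mu$ and zero at every other frequency. On a disjoint union of cliques we have $\rho_L=1$, and $\gamma(1)=0$ for all weights.
\end{proof}

\begin{remark}[Layer-dependent weights]
The estimate behind part (ii) does not need shared weights. For $m$ layers with arbitrary weights and widths, the total response is $(1-\lambda)^m$ times a matrix with entries in $\Pi_{mD}$. Apply \eqref{eq:below} to its bilinear forms. For $1<\rho<\rgen$, its spectral norm at $\rho$ is then at most $\big((\rho-1)/(\rgen-1)\big)^m$ times its largest spectral norm on $[0,1]$.
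\end{remark}

\subsection{The size of the thresholds}

The space $V$ has dimension $N+1$ but contains polynomials of the much larger degree $D$. We first show that it nevertheless behaves like $\Pi_N$ on the spectral interval.

\begin{lemma}\label{lem:approx}
Fix $L$ and $\epsilon\in(0,1)$. There are numbers $\eta_J\to0$ with the following properties. For every $p\in V$ there is a polynomial $\tilde p$ in $y$ of degree at most $(1+\epsilon)N$ such that
\begin{equation}\label{eq:approx}
\max_{0\le\lambda\le2}|p(\lambda)-\tilde p(\lambda)|\le\eta_J\,\|\tilde p\|_{(1)} .
\end{equation}
Conversely, for every $\tilde p$ of degree at most $(1-\epsilon)N$ there is $p\in V$ satisfying \eqref{eq:approx}.
\end{lemma}

\begin{proof}
Put $\xi=y/y(1)$, so that $\xi\in[0,4]$ for $\lambda\in[0,2]$. We claim that every $p=\sum_ib_i\xi^i\in V$ satisfies
\begin{equation}\label{eq:coef}
|b_i|\le(3L^2)^i\sum_{k=0}^N\frac{|b_k|}{(i-k)!}\qquad(i>N).
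\end{equation}
We may assume $i\le D$. Put $\nu_*=L+D=L2^J$, $\beta=4y(1)\nu_*^2\le L^2/4$, and $\pi_k(v)=\prod_{l=L}^{L+k-1}(v-l^2/\nu_*^2)$. Insert the expansion
\[
T_\nu(1-2y)=\sum_{k\ge0}\frac{(-4y)^k}{(2k)!}\prod_{l=0}^{k-1}(\nu^2-l^2)
\]
into \eqref{eq:cheb}. This gives
\begin{equation}\label{eq:moment}
b_k=\frac{(-\beta)^k}{(2L+2k)!}\,\Lambda(\pi_k)\qquad(k\ge0),
\end{equation}
where $\Lambda$ is a linear combination, independent of $k$, of the evaluations at the $N+1$ points $\nu^2/\nu_*^2\in[0,1]$ with $\nu\in\gN$.

A monic polynomial of degree $i$ with roots in $[0,1]$ has $j$-th divided differences of modulus at most $\binom ij$ on $[0,1]$, by the mean value theorem for divided differences. Interpolate $\pi_i$ at the $N+1$ points above, in Newton form. This does not change the value of $\Lambda$. Then expand each Newton basis polynomial in $\pi_0,\dots,\pi_N$, which is again a Newton basis with nodes in $[0,1]$. The resulting coefficient of $\pi_k$ has modulus at most $\sum_j\binom ij\binom jk\le3^i$. Hence $|\Lambda(\pi_i)|\le3^i\sum_{k\le N}|\Lambda(\pi_k)|$, and \eqref{eq:coef} follows from \eqref{eq:moment}.

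By \eqref{eq:coef}, the map $p\mapsto(b_0,\dots,b_N)$ is injective on $V$, and so it is a bijection onto $\sR^{N+1}$. Given $p$, let $\tilde p$ be its truncation at degree $\lfloor(1+\epsilon)N\rfloor$. Given $\tilde p$ of degree at most $(1-\epsilon)N$, let $p\in V$ have the same first $N+1$ coefficients. In both cases $p-\tilde p$ is a sum of terms $b_i\xi^i$ with $i>N$, and for these terms only indices $k$ with $i-k>\epsilon N$ contribute to \eqref{eq:coef}.

The polynomial $\tilde p$ has degree at most $2N$. It is bounded by $2\|\tilde p\|_{(1)}$ for $\lambda\in[0,1/2]$, and thus for $\xi\in[0,1/4]$. By Bernstein's growth inequality and Cauchy's estimate on $|\xi|=1$, its coefficients have modulus at most $C^N\|\tilde p\|_{(1)}$, with $C$ an absolute constant. So \eqref{eq:approx} holds with
\[
\eta_J=(N+1)(12L^2C)^N\sum_{l>\epsilon N}\frac{(12L^2)^l}{l!},
\]
which tends to $0$ because of the factorials.
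\end{proof}

Let $\kappa=0.6627\ldots$ be the Laplace limit, that is, the positive root of $\kappa\,e^{\sqrt{1+\kappa^2}}=1+\sqrt{1+\kappa^2}$.

\begin{theorem}\label{thm:asymptotic}
For all $L,J\ge1$ we have $1<\rgen<\rsym<2$. For fixed $L$ and $J\to\infty$,
\[
\rsym=1+\frac{\pi^2+o(1)}{32\,L^2J^2},\qquad \rgen=1+\frac{\kappa^2+o(1)}{2\,L^2\,4^J}.
\]
\end{theorem}

\begin{proof}
We use the variable $t=1-y/y(1)$, which is affine in $y$ and maps $\lambda\in[0,1]$ onto $[0,1]$. With $a=2^{-J-2}$,
\[
t(\lambda)=\frac{\sin(a(1-\lambda))\,\sin(a(1+\lambda))}{\sin^2a}.
\]
So $t/(1-\lambda)$ extends to a positive continuous function on $[0,2]$, and it tends uniformly to $1+\lambda$ as $J\to\infty$. Fix $\epsilon\in(0,1)$. By the Weierstrass theorem, we can approximate $(1+\sqrt{1-t})^{-1}$ and $1+\sqrt{1-t}$ on $[-3,1]$ by polynomials $R$ and $S$ so well that, for all large $J$,
\begin{equation}\label{eq:RS}
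\Big|\frac{t\,R(t)}{1-\lambda}-1\Big|\le\epsilon,\qquad\Big|\frac{(1-\lambda)S(t)}{t}-1\Big|\le\epsilon\qquad(0\le\lambda\le2).
\end{equation}
Let $d_0$ bound their degrees. It does not depend on $J$.

\paragraph{The symmetric threshold.}
Put $c_d=\cos\frac{\pi}{2d}$ and $f_d(t)=T_d(c_d-(1+c_d)t)$. Then $f_d(0)=0$, $|f_d|\le1$ on $[0,1]$, and $f_d$ takes the values $\pm1$ alternately at $d$ points of $(0,1]$. Let $f$ be a real polynomial of degree at most $d$ with $f(0)=0$. Lagrange interpolation of $f/t$ at these points gives
\begin{equation}\label{eq:onezero}
|f(t)|\le f_d(t)\max_{[0,1]}|f|\qquad(t<0).
\end{equation}
If $d\to\infty$ and $d^2t\to-k^2$ with $k>0$, the argument of $T_d$ is $1+(4k^2-\pi^2/4+o(1))/(2d^2)$. Hence
\[
f_d(t)\to A(k):=\cosh\sqrt{4k^2-\pi^2/4}.
\]
The function $A$ is continuous. It lies in $(0,1)$ for $k<\pi/4$, where the square root is imaginary, and it exceeds $1$ for $k>\pi/4$.

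Fix $k>0$, and put $\rho=1+k^2/(2N^2)$ and $q=q_{V,1}$. Then $N^2t(\rho)\to-k^2$. Let $\tilde p$ approximate $q$ as in Lemma \ref{lem:approx}, so that $\|\tilde p\|_{(1)}\to1$. Apply \eqref{eq:onezero} to $f=tR(t)\tilde p$ with $d=\lfloor(1+\epsilon)N\rfloor+d_0+1$. By \eqref{eq:RS},
\[
\limsup_{J\to\infty}\,(\rho-1)q(\rho)\le\frac{1+\epsilon}{1-\epsilon}\,A((1+\epsilon)k).
\]
For the reverse bound, take $d=\lfloor(1-\epsilon)N\rfloor-d_0$ and $\tilde p=S(t)f_d(t)/t$. By \eqref{eq:RS}, $\|\tilde p\|_{(1)}\le1+\epsilon$ and $(\rho-1)|\tilde p(\rho)|\ge(1-\epsilon)f_d(t(\rho))$. Approximate $\tilde p$ by an element of $V$ and apply Lemma \ref{lem:extremal}. This gives
\[
\liminf_{J\to\infty}\,(\rho-1)q(\rho)\ge\frac{1-\epsilon}{1+\epsilon}\,A((1-\epsilon)k).
\]
Since $\epsilon$ is arbitrary, $(\rho-1)q(\rho)\to A(k)$. For large $J$, therefore, $\rsym>\rho$ if $k<\pi/4$, and $\rsym<\rho$ if $k>\pi/4$. This proves $2N^2(\rsym-1)\to\pi^2/16$.

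\paragraph{A lower bound for the unrestricted threshold.}
Let $d\ge2$. Suppose that $f$ has degree at most $md$, vanishes to order at least $m$ at $t=0$, and satisfies $|f|\le1$ on $[0,1]$. Substitute
\[
\frac{\zeta+\zeta^{-1}}2=\frac{1+d^{-2}-2t}{1-d^{-2}} .
\]
The unit circle corresponds to $t\in[d^{-2},1]$, and the point $\zeta_0=(d+1)/(d-1)$ to $t=0$. The function $f(t)\,\zeta^{-md}\big((\zeta_0\zeta-1)/(\zeta-\zeta_0)\big)^m$ is holomorphic on $|\zeta|\ge1$, including at infinity, and has modulus at most $1$ on the circle. By the maximum principle,
\begin{equation}\label{eq:incomplete}
|f(t)|^{1/m}\le h_d(t):=\zeta^d\,\frac{\zeta-\zeta_0}{\zeta_0\zeta-1}\qquad(t<0,\ \zeta>\zeta_0).
\end{equation}
If $d\to\infty$ and $d^2t\to-k^2$, then $\zeta=1+(2z+o(1))/d$ with $z=\sqrt{1+k^2}$. Hence
\[
h_d(t)\to B(k):=e^{2z}\,\frac{z-1}{z+1}=\Big(\frac{ke^z}{1+z}\Big)^2 .
\]
The function $B$ is strictly increasing, and $B(\kappa)=1$.

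Fix $0<k<\kappa$, and put $\rho=1+k^2/(2D^2)$, so that $D^2t(\rho)\to-k^2$. Write $q_m=q_{\Pi_{mD},m}$. Apply \eqref{eq:incomplete} to $f=(1+\epsilon)^{-m}(tR(t))^mq_m$ with $d=D+d_0+1$. By \eqref{eq:RS},
\[
\sup_{m\ge1}\,(\rho-1)\,q_m(\rho)^{1/m}\le\frac{1+\epsilon}{1-\epsilon}\,h_d(t(\rho))\longrightarrow\frac{1+\epsilon}{1-\epsilon}\,B(k).
\]
For small $\epsilon$ the limit is less than $1$. So $\rgen\ge\rho$ for large $J$.

\paragraph{An upper bound for the unrestricted threshold.}
Fix $k>\kappa$, again put $\rho=1+k^2/(2D^2)$, and choose $\epsilon$ with $B(k)>(1+\epsilon)/(1-\epsilon)$. For $i=\lfloor m(z-1)\rfloor$, Stirling's formula shows that the $m$-th root of
\[
X_m=\frac{(mk)^{2m+2i}}{(2m+i)!\,i!}
\]
tends to $k^{2z}e^{2z}(z+1)^{-z-1}(z-1)^{-z+1}=B(k)$ as $m\to\infty$. Fix $m$, and with it $i$, such that $(1-\epsilon)^mX_m>(1+\epsilon)^m$.

Let $d=m(D-d_0)$, and consider the Jacobi polynomial \cite[(4.3.2)]{szego}
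\[
Y(t)=P_d^{(2m,0)}(1-2t)=\sum_{l=0}^d\binom{d+2m}{2m+l}\binom dl(-t)^l(1-t)^{d-l}.
\]
It is an orthogonal polynomial for the weight $t^{2m}$ on $[0,1]$, and $|Y(1)|=1$. We use \cite[Theorem 7.2]{szego}: for a nondecreasing weight $\omega$ on a compact interval and any of its orthogonal polynomials $Y$, the function $\omega^{1/2}|Y|$ attains its maximum at the right endpoint. Thus $t^m|Y(t)|\le1$ on $[0,1]$.

The polynomial $P=S(t)^mY(t)$ lies in $\Pi_{mD}$, and $\|P\|_{(m)}\le(1+\epsilon)^m$ by \eqref{eq:RS}. At $t=t(\rho)<0$ all terms of $Y$ are positive. Keeping only the term $l=i$, and using $d^2|t(\rho)|\to m^2k^2$, we get
\[
(\rho-1)^m|P(\rho)|\ge(1-\epsilon)^m\binom{d+2m}{2m+i}\binom di\,|t(\rho)|^{m+i}\longrightarrow(1-\epsilon)^mX_m\qquad(J\to\infty).
\]
So $(\rho-1)^mq_m(\rho)>1$ for large $J$, and hence $\rgen<\rho$. The two bounds give $2D^2(\rgen-1)\to\kappa^2$, and $D^2\sim L^24^J$.

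\paragraph{Fixed $L$ and $J$.}
Choose $C$ with $C^{-1}\le t/(1-\lambda)\le C$ on $[0,2]$. Applying \eqref{eq:incomplete} to $C^{-m}t^mq_m$ gives $(\rho-1)q_m(\rho)^{1/m}\le C^2h_{D+1}(t(\rho))$ for all $m$ and all $\rho\in(1,2]$. The right side tends to $0$ as $\rho\downarrow1$, so $\rgen>1$.

Finally, $p=q_{V,1}^2$ is a nonnegative element of $\Pi_{2D}$ with $\|p\|_{(2)}=1$. The Lagrange polynomials of $\Pi_{2D}$ alternate in sign at any $\rho\in[1,2]$, so the inequality in \eqref{eq:lagrange} is strict for this $p$. Hence $\rgen\le\rho(\Pi_{2D},2)<\rsym$.
\end{proof}

\begin{remark}
The three classes of weights use additional scales very differently. With a common symmetric high-pass weight, the obstruction persists up to $\rho_L=1.1$ for all $J$. With separate symmetric weights, its extent is governed by the dimension of $V$, which is linear in $J$. With unrestricted weights, it is governed by the degree of $V$, which is exponential in $J$.
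\end{remark}

\section{The role of the activation function}\label{sec:activation}

With shared weights and an entrywise activation $\sigma$, the framelet convolution of \cite{chen} is
\begin{equation}\label{eq:nonlinear}
\bH(\ell+1)=F(\bH(\ell)),\qquad F(\bH)=\sum_{(r,j)\in\gI}\gW_{r,j}^\top\,\sigma\big(\widehat\bA\,\gW_{r,j}\bH\bW_{r,j}\big).
\end{equation}
For activated gradient flows, \cite{digiovanni,han} prove that an energy decreases. Here we identify the dominant frequency of \eqref{eq:nonlinear}. The hypotheses on $\sigma$ below hold for tanh, GELU and SiLU, and the input need not be small.

\begin{theorem}\label{thm:activation}
Let $\sigma$ be real analytic on $\sR$, with $\sigma'(0)\ne0$ and $|\sigma(x)|\le|x|$ for all $x$. Suppose that $\|\bW_{r,j}\|_2<1$ for all $(r,j)\in\gI$, and that some frequency has positive gain. Then, for each $\mu\in\Sigma$, the model \eqref{eq:nonlinear} is $\mu$-dominant if and only if \eqref{eq:model} is.
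\end{theorem}

\begin{proof}
By tightness,
\[
\|F(\bH)\|^2\le\sum_\gI\|\widehat\bA\,\gW_{r,j}\bH\bW_{r,j}\|^2\le\max_\gI\|\bW_{r,j}\|_2^2\,\|\bH\|^2.
\]
So the iterates $F^\ell$ tend to $0$ uniformly on bounded sets. Write $F=\gT+\gR$, where $\gT$ is $\sigma'(0)$ times the linear map \eqref{eq:model}. In a complex neighbourhood of $0$, the remainder $\gR$ is holomorphic and $\gR(\bH)=O(\|\bH\|^2)$.

The spectral radius $a=|\sigma'(0)|\max_\Sigma\gamma$ of $\gT$ lies in $(0,1)$. Let $\gP$ be the spectral projection of $\gT$ for the eigenvalues of modulus $a$; negative powers of $\gT$ are taken on its range. Choose $a_-<a<a_+<1$ such that $a_-$ exceeds $a_+^2$ and the moduli of all other eigenvalues. In a norm for which $\gT$ has operator norm less than $a_+$, a small complex ball $\Omega$ about $0$ is invariant under $F$. On $\Omega$ we have $\gR(F^\ell(\bH))=O(a_+^{2\ell}\|\bH\|^2)$ uniformly. Since $\gT^{-\ell}\gP=O(a_-^{-\ell})$, the limit
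\[
\Phi(\bH)=\lim_{\ell\to\infty}\gT^{-\ell}\gP F^\ell(\bH)=\gP\bH+\sum_{i\ge0}\gT^{-i-1}\gP\,\gR(F^i(\bH))
\]
is holomorphic on $\Omega$, with derivative $\gP$ at $0$. The identity $\Phi=\gT^{-\ell}\Phi\circ F^\ell$ shows that the limit exists and is real analytic on all of $\sR^{n\times c}$.

Apply $\gP$ and its complementary projection to $F^\ell(\bH)=\gT^\ell\bH+\sum_{i<\ell}\gT^{\ell-1-i}\gR(F^i(\bH))$. The first component differs from $\gT^\ell\Phi(\bH)$ by $O(a_+^{2\ell})$, and the second is $O(a_-^\ell)$. Thus, for every real $\bH$,
\begin{equation}\label{eq:shadow}
F^\ell(\bH)=\gT^\ell\Phi(\bH)+O(a_-^\ell).
\end{equation}

Let $\lambda$ be a frequency of maximal gain. The functional $\psi_\lambda$ in \eqref{eq:growth} is a left eigenvector of $\gT$ for an eigenvalue of modulus $a$, so $\psi_\lambda\circ\gP=\psi_\lambda$. Hence $\psi_\lambda\circ\Phi$ is analytic with nonzero derivative at $0$, and its zero set has measure zero. By \eqref{eq:growth} and \eqref{eq:shadow}, $\|\bP_\lambda F^\ell(\bH)\|\asymp\ell^{\chi(\lambda)-1}a^\ell$ for almost every $\bH$. At frequencies of smaller gain, this norm is $o(a^\ell)$. So the criterion of Theorem \ref{thm:criterion}(i) also decides dominance for \eqref{eq:nonlinear}.
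\end{proof}

Multiplying all weights by a positive constant does not change the dominant frequency of \eqref{eq:model}. The thresholds of Section \ref{sec:threshold} are therefore also sharp for \eqref{eq:nonlinear}, within the class of weights covered by Theorem \ref{thm:activation}. The conclusion fails for ReLU, which creates a zero-frequency component; see \cite{kechris} for this effect on classical signals.

\begin{proposition}\label{prop:relu}
Let $\sigma(x)=\max\{x,0\}$, let $\rho_L>1$, and let $\bW_{0,J}$ be invertible. Then no trajectory of \eqref{eq:nonlinear} satisfies $E(\bH(\ell)/\|\bH(\ell)\|)\to\rho_L/2$. In particular, the weights of \cite[Theorem 1]{han} are not HFD for any $w$.
\end{proposition}

\begin{proof}
Suppose that some trajectory does. Along a subsequence, $\bH(\ell)/\|\bH(\ell)\|\to\bH_\infty$ with $\widehat\bL\bH_\infty=\rho_L\bH_\infty$. The vector $\bu=\bD^{1/2}\mathbf 1$ has positive entries and lies in $\ker\widehat\bL$. It is fixed by $\gW_{0,J}$ and annihilated by the high-pass transforms. Hence
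\[
\bu^\top F(\bH_\infty)=\bu^\top\sigma\big((1-\rho_L)\,g_{0,J}(\rho_L)\,\bH_\infty\bW_{0,J}\big).
\]
The argument of $\sigma$ is a nonzero matrix whose columns are orthogonal to $\bu$, so it has a positive entry. Thus $\bu^\top F(\bH_\infty)\ne0$. Since $F$ is continuous and positively homogeneous, $\bH(\ell+1)/\|\bH(\ell+1)\|$ tends to $F(\bH_\infty)/\|F(\bH_\infty)\|$ along the subsequence. The columns of this limit must also lie in the eigenspace of $\rho_L$, which is orthogonal to $\bu$. This is a contradiction.
\end{proof}

\section{Concluding remarks}

We have answered the question of \cite{han} on necessary conditions for LFD and HFD dynamics of the spatial framelet convolution, and have found the sharp thresholds on the highest frequency for all B-spline framelets. Symmetric weights select no frequency that scalar weights cannot, and their threshold approaches $1$ at the rate $J^{-2}$. Giving up symmetry improves the rate to $4^{-J}$.

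The results concern exact framelet transforms without residual connections. Our constructions establish what the model can express, and we do not claim that training finds these weights. The unrestricted construction uses a number of channels that grows exponentially with $J$, and the best threshold for a given number of channels remains open. So does the behavior of smooth activations with large weights.

\begin{thebibliography}{99}

\bibitem{borwein} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{chen} J.~Chen, Y.~Wang, C.~Bodnar, R.~Ying, P.~Li\`o, and Y.~G. Wang. Dirichlet energy enhancement of graph neural networks by framelet augmentation. arXiv:2311.05767, 2023.

\bibitem{digiovanni} F.~Di Giovanni, J.~Rowbottom, B.~P. Chamberlain, T.~Markovich, and M.~M. Bronstein. Understanding convolution on graphs via energies. \emph{Transactions on Machine Learning Research}, 2023. arXiv:2206.10991.

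\bibitem{dong} B.~Dong. Sparse representation on graphs by tight wavelet frames and applications. \emph{Applied and Computational Harmonic Analysis}, 42:452--479, 2017.

\bibitem{han} A.~Han, D.~Shi, Z.~Shao, and J.~Gao. Generalized energy and gradient flow via graph framelets. arXiv:2210.04124, 2022.

\bibitem{kechris} C.~Kechris, J.~Dan, J.~Miranda, and D.~Atienza. DC is all you need: describing ReLU from a signal processing standpoint. arXiv:2407.16556, 2024.

\bibitem{kemperman} J.~H.~B. Kemperman and G.~G. Lorentz. Bounds for polynomials with applications. \emph{Indagationes Mathematicae}, 41:13--26, 1979.

\bibitem{kipf} T.~N. Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. In \emph{ICLR}, 2017.

\bibitem{liao} I.~Liao, M.~Krahn, E.~Ulusoy, L.~Bastian, and T.~Birdal. Hodge spectral concentration in simplicial complex neural networks. arXiv:2611.41894, 2026.

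\bibitem{maskey} S.~Maskey, R.~Paolino, A.~Bacho, and G.~Kutyniok. A fractional graph Laplacian approach to oversmoothing. In \emph{NeurIPS}, 2023.

\bibitem{oono} K.~Oono and T.~Suzuki. Graph neural networks exponentially lose expressive power for node classification. In \emph{ICLR}, 2020.

\bibitem{ron} A.~Ron and Z.~Shen. Affine systems in $L_2(\sR^d)$: the analysis of the analysis operator. \emph{Journal of Functional Analysis}, 148:408--447, 1997.

\bibitem{roth} A.~Roth. Simplifying the theory on over-smoothing. arXiv:2407.11876, 2024.

\bibitem{rank} A.~Roth and T.~Liebig. Rank collapse causes over-smoothing and over-correlation in graph neural networks. arXiv:2308.16800, 2023.

\bibitem{mimo} A.~Roth and T.~Liebig. What can we learn from MIMO graph convolutions? arXiv:2505.11346, 2025.

\bibitem{suv} E.~B. Saff, J.~L. Ullman, and R.~S. Varga. Incomplete polynomials: an electrostatics approach. In \emph{Approximation Theory III}. Academic Press, 1980.

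\bibitem{saff} E.~B. Saff and R.~S. Varga. The sharpness of Lorentz's theorem on incomplete polynomials. \emph{Transactions of the American Mathematical Society}, 249:163--186, 1979.

\bibitem{shao} Z.~Shao, D.~Shi, A.~Han, Y.~Guo, Q.~Zhao, and J.~Gao. Unifying over-smoothing and over-squashing in graph neural networks: a physics informed approach and beyond. arXiv:2309.02769, 2023.

\bibitem{shi} D.~Shi, Z.~Shao, Y.~Guo, Q.~Zhao, and J.~Gao. Revisiting generalized $p$-Laplacian regularized framelet GCNs: convergence, energy dynamic and as non-linear diffusion. \emph{Transactions on Machine Learning Research}, 2024.

\bibitem{szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem{valiant} L.~G. Valiant. Completeness classes in algebra. In \emph{STOC}, 1979.

\bibitem{zheng} X.~Zheng, B.~Zhou, J.~Gao, Y.~G. Wang, P.~Li\`o, M.~Li, and G.~Mont\'ufar. How framelets enhance graph neural networks. In \emph{ICML}, 2021.

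\end{thebibliography}

\end{document}
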